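\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\runin}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Proof for the\\ Proximal-Proximal-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the convergence theorem of Ryu and Yin for the proximal-proximal-gradient method (PPG), and of its counterpart for stochastic PPG (S-PPG). The proof adds three inequalities, one for each kind of term in the objective, and the gradients cancel in the sum. It does not pass through a product-space reformulation, the Baillon--Haddad theorem, or Young's inequality. For S-PPG, one stopping estimate replaces both the Robbins--Siegmund theorem and the argument with a countable dense set of fixed points.

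The proof covers every stepsize below $2/L$ and gives explicit residual bounds. The objective rates and the linear rate of PPG follow in a few more lines.
\end{abstract}

\section{Introduction}

A splitting method minimizes a sum of convex functions by working on one summand at a time. Such a method usually takes three lines to state, while its convergence proof draws on several layers of general theory. This paper removes most of those layers for the proximal-proximal-gradient method of Ryu and Yin \cite{ppg}.

The problem to be solved is
\begin{equation}\label{eq:prob}
\mbox{minimize}\quad F(x)=r(x)+\frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big)
\end{equation}
over $x\in\reals^d$. Here $r,g_i:\reals^d\to\reals\cup\{\infty\}$ are closed, convex, and proper, and each $f_i:\reals^d\to\reals$ is convex with an $L$-Lipschitz gradient. Given a stepsize $\alpha>0$ and starting vectors $z_1^0,\dots,z_n^0\in\reals^d$, the method computes, for $i=1,\dots,n$,
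\begin{align}
x^{k+1/2}&=\prox_{\alpha r}\Big(\frac1n\sum_{j=1}^n z_j^k\Big)\nonumber\\
x_i^{k+1}&=\prox_{\alpha g_i}\big(2x^{k+1/2}-z_i^k-\alpha\nabla f_i(x^{k+1/2})\big)\nonumber\\
z_i^{k+1}&=z_i^k+x_i^{k+1}-x^{k+1/2}.\tag{PPG}
\end{align}
All norms are Euclidean, and $\prox_\varphi(v)=\argmin_u\{\varphi(u)+\frac12\|u-v\|^2\}$.

\runin{Stochastic PPG.}
S-PPG draws independent indices $i(0),i(1),\dots$ uniformly from $\{1,\dots,n\}$. At iteration $k$ it applies the last line of PPG to $i=i(k)$ only, and keeps $z_i^{k+1}=z_i^k$ for the other indices. It needs to compute only $x_{i(k)}^{k+1}$, but for the analysis we let the second line define $x_i^{k+1}$ for every $i$.

\runin{Convergence.}
The main theorem of \cite{ppg}, Theorem~1 there, assumes that a saddle point exists and that $\alpha<3/(2L)$. It asserts that the fixed-point residual of PPG decreases monotonically at the rate $\mathcal O(1/\sqrt k)$ and that the iterates converge to a solution. Theorem~5 of \cite{ppg} is the corresponding result for S-PPG. We prove both in full, for $\alpha<2/L$.

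\runin{Contribution of this work.}
The contribution is the proof. The conclusions are known, and so is the range $\alpha<2/L$: see \cite{dy} and the remark in the proof of the descent lemma of \cite{ppg}.

PPG evaluates $\nabla f_i$ at one point and a subgradient of $g_i$ at another, and a proof must pay for this mismatch. The usual proofs create a squared gradient difference with the Baillon--Haddad theorem \cite{bh} and then spend it in Young's inequality. These two steps undo each other. We obtain their net effect directly, by comparing two values of $f_i$ (Lemma~\ref{lem:mid}). No norm of a gradient enters the proof of convergence, and there is no parameter to tune.

For S-PPG, the usual proof shows that the distances to all fixed points converge on one event of probability one. We instead bound the diameter of the tail of the sequence. The same bound, used twice, shows that the sequence is bounded and that it is Cauchy. No martingale convergence theorem is needed.

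\section{Relationship to other proofs}

PPG is Davis--Yin splitting \cite{dy} on $\reals^{dn}$, once a consensus constraint is added to $r$ and the resulting proximal operator is computed. Every analysis of that splitting therefore yields an analysis of PPG. We describe the closest ones and say what we take from each.

\runin{The original proof.}
Ryu and Yin \cite{ppg} make this reformulation and adapt an inequality of \cite{dy} for firmly nonexpansive maps. They then apply the Baillon--Haddad theorem and Young's inequality. They restrict to $\alpha<3/(2L)$ in order to keep a gradient term for their ergodic rate. Section~\ref{s:obj} obtains that rate without the term.

\runin{Direct proofs for Davis--Yin splitting.}
The shortest derivation of the basic estimate that we know, and the closest to ours, is that of Arag\'on-Artacho and Torregrosa-Bel\'en \cite{at}. They add the monotonicity inequalities of the two nonsmooth terms (their Lemma~3.2), and we take this step from them. They then split the gradient term and bound the pieces by cocoercivity and by the Cauchy--Schwarz and Young inequalities. To reach the theorem for PPG one must also supply the reformulation and the Baillon--Haddad theorem. In our proof, Lemma~\ref{lem:mid} is the only addition to the monotonicity step.

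Other routes use an exact identity for the squared distance to a fixed point \cite{salim} or a degenerate preconditioned proximal point iteration \cite{bcln}. All of these works treat general monotone operators, whereas our shortcut uses the fact that the forward operator is a gradient.

\runin{The Baillon--Haddad theorem.}
The inequality in Lemma~\ref{lem:mid} is a known consequence of cocoercivity; see (13)--(14) in \cite{at}. Conversely, optimizing its free vector $h$ gives the Baillon--Haddad theorem. Our proof of the lemma is a variant of the textbook proof of that theorem \cite[Theorem~2.1.5]{nesterov}, with $h$ left free so that the algorithm can choose it.

\runin{Fixed-point iterations.}
The passage from Lemma~\ref{lem:key} to Theorem~\ref{thm:det} is the classical argument for averaged maps; see, for example, \cite{book}. The proof of Theorem~\ref{thm:lin} follows the error-bound approach associated with Luo and Tseng \cite{lt}.

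\runin{Stochastic Fej\'er sequences.}
The proof for S-PPG in \cite{ppg} follows Combettes and Pesquet \cite[Proposition~2.3 and Theorem~3.2]{cp}. It applies the Robbins--Siegmund theorem \cite{rs} at each point of a countable dense set of fixed points and then extends the conclusion to the others. We keep only the one-step inequality \eqref{eq:sfejer} from that proof. Our stopping argument is the standard proof of Ville's inequality \cite{ville}. Related arguments appear in the quantitative theory of stochastic Fej\'er sequences of Neri, Pischke, and Powell \cite{npp} and Pischke and Powell \cite{pp}, and we do not claim the device as new.

\section{Convergence}\label{s:conv}

This section states the results, and Section~\ref{s:proofs} proves them. A boldface letter denotes an $n$-tuple of vectors, as in $\vz=(z_1,\dots,z_n)\in\reals^{dn}$, and $\bar z$ denotes the mean of its blocks. The Lagrangian of \eqref{eq:prob} is
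\[
\mathcal L(x,\vx,\vnu)=r(x)+\frac1n\sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)+\nu_i^T(x_i-x)\big).
\]
\emph{For the rest of the paper, $\mathcal L$ has a saddle point and $0<\alpha<2/L$.}

To any $\vz\in\reals^{dn}$ we attach the vectors
\begin{equation}\label{eq:step}
x=\prox_{\alpha r}(\bar z),\qquad
y_i=\prox_{\alpha g_i}\big(2x-z_i-\alpha\nabla f_i(x)\big),\qquad
p_i=\frac{x-y_i}{\alpha}.
\end{equation}
The \emph{residual} is $p(\vz)=(p_1,\dots,p_n)$, and PPG is the iteration of
\[
T(\vz)=\vz-\alpha p(\vz).
\]
Let $Z=\{\vz: p(\vz)=0\}$ be the set of fixed points.

\begin{lemma}\label{lem:fix}
The set $Z$ is nonempty. If $\vz\in Z$, then $x=y_1=\dots=y_n$ solves \eqref{eq:prob}.
\end{lemma}

The bounds below use the constants
\[
c=\alpha^2(1-\alpha L/2)>0,\qquad R=\dist(\vz^0,Z).
\]

\subsection{Deterministic analysis}

The following contains Theorem~1 of \cite{ppg}.

\begin{theorem}\label{thm:det}
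For PPG, the sequence $\|p(\vz^k)\|$ is nonincreasing and
\[
\|p(\vz^k)\|^2\le\frac{R^2}{c\,(k+1)}.
\]
Moreover, $\vz^k$ converges to some $\vz^\star\in Z$, and $x^{k+1/2},x_1^{k+1},\dots,x_n^{k+1}$ all converge to the solution $x^\star=\prox_{\alpha r}(\bar z^\star)$ of \eqref{eq:prob}.
\end{theorem}

The stepsize range is sharp. If $r=g_i=0$, $f_i=\frac L2\|\cdot\|^2$, and $\alpha=2/L$, then $x^{k+1/2}$ changes sign at every iteration and keeps its norm.

\subsection{Stochastic analysis}

The following contains Theorem~5 of \cite{ppg}.

\begin{theorem}\label{thm:sto}
For S-PPG,
\[
\min_{0\le j\le k}\EE\|p(\vz^j)\|^2\le\frac{nR^2}{c\,(k+1)}.
\]
With probability one, $p(\vz^k)\to0$, the sequence $\vz^k$ converges to a (random) $\vz^\star\in Z$, and $x^{k+1/2},x_1^{k+1},\dots,x_n^{k+1}$ all converge to the solution $x^\star=\prox_{\alpha r}(\bar z^\star)$ of \eqref{eq:prob}.
\end{theorem}

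\subsection{Further rates}

The next two results are not needed for Theorems~\ref{thm:det} and~\ref{thm:sto}. They show that the short proof still delivers Theorems~2--4 of \cite{ppg}. Let $F^\star=\min F$ and
\[
E(x,\vy)=r(x)+\frac1n\sum_{i=1}^n\big(f_i(x)+g_i(y_i)\big)-F^\star .
\]
Let $E^k=E(x^{k+1/2},\vx^{k+1})$, and let $E^k_{\rm erg}$ be the value of $E$ at the average
\[
(x^{k+1/2}_{\rm erg},\vx^{k+1}_{\rm erg})=\frac1k\sum_{j=1}^k(x^{j+1/2},\vx^{j+1}).
\]

\begin{theorem}\label{thm:obj}
For PPG, $|E^k|=\mathcal O(\|p(\vz^k)\|)=\mathcal O(1/\sqrt k)$ and $|E^k_{\rm erg}|=\mathcal O(1/k)$. If every $g_i$ is real-valued, the same bounds hold for $F(x^{k+1/2})-F^\star$ and $F(x^{k+1/2}_{\rm erg})-F^\star$, respectively.
\end{theorem}

\begin{theorem}\label{thm:lin}
Suppose that every $g_i$ has a Lipschitz gradient and that $F$ is strongly convex. Then $Z$ is a single point $\vz^\star$, and for some $\theta\in(0,1)$,
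\begin{align*}
\|\vz^k-\vz^\star\|^2&\le(1-\theta)^kR^2&&\text{for PPG},\\
\EE\|\vz^k-\vz^\star\|^2&\le(1-\theta/n)^kR^2&&\text{for S-PPG}.
\end{align*}
For PPG, $|E^k|$ and $F(x^{k+1/2})-F^\star$ also tend to zero linearly.
\end{theorem}

\section{Convergence proofs}\label{s:proofs}

We use the following textbook facts \cite{nesterov,rock}. Let $\varphi$ be closed, convex, and proper. If $\psi$ is convex and differentiable, then $u$ minimizes $\psi+\varphi$ exactly when $-\nabla\psi(u)\in\partial\varphi(u)$. In particular,
\begin{equation}\label{eq:prox}
u=\prox_{\alpha\varphi}(v)\iff (v-u)/\alpha\in\partial\varphi(u).
\end{equation}
Subgradients are monotone: $(s-\tilde s)^T(u-\tilde u)\ge0$ for $s\in\partial\varphi(u)$ and $\tilde s\in\partial\varphi(\tilde u)$. Proximal operators are well defined and continuous, so the vectors in \eqref{eq:step} depend continuously on $\vz$ and $Z$ is closed. Finally, a convex $f$ with $L$-Lipschitz gradient satisfies
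\begin{equation}\label{eq:taylor}
0\le f(u)-f(x)-\nabla f(x)^T(u-x)\le\tfrac L2\|u-x\|^2 .
\end{equation}
The upper bound comes from integrating $\nabla f$ along the segment from $x$ to $u$.

\subsection{Deterministic analysis}

Write $z_i=x+\alpha\nu_i$ and $y_i=x-\alpha p_i$. By \eqref{eq:prox}, the equations \eqref{eq:step} are equivalent to
\begin{equation}\label{eq:opt}
\bar\nu\in\partial r(x),\qquad p_i-\nu_i-\nabla f_i(x)\in\partial g_i(y_i)\quad(i=1,\dots,n).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
The Lagrangian is affine in $\vnu$ and separable in $x,x_1,\dots,x_n$. So $(x,\vx,\vnu)$ is a saddle point exactly when $\bar\nu\in\partial r(x)$ and, for all $i$, $x_i=x$ and $-\nu_i-\nabla f_i(x)\in\partial g_i(x)$. This is \eqref{eq:opt} with $p=0$. Hence $z_i=x+\alpha\nu_i$ matches saddle points with points of $Z$. At a saddle point, every $u\in\reals^d$ satisfies $F(u)=\mathcal L(u,(u,\dots,u),\vnu)\ge\mathcal L(x,\vx,\vnu)=F(x)$.
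\end{proof}

\begin{lemma}\label{lem:mid}
If $f$ is convex with $L$-Lipschitz gradient, then for all $x,\tilde x,h\in\reals^d$,
\[
\big(\nabla f(x)-\nabla f(\tilde x)\big)^T(x-\tilde x-h)\ge-\tfrac L4\|h\|^2 .
\]
\end{lemma}

\begin{proof}
Share $h$ equally between the two points: let $a=x-h/2$ and $b=\tilde x+h/2$. By \eqref{eq:taylor} at $x$ and at $\tilde x$,
\begin{align*}
f(a)-f(b)&\le\nabla f(x)^T(a-b)+\tfrac L8\|h\|^2,\\
f(b)-f(a)&\le\nabla f(\tilde x)^T(b-a)+\tfrac L8\|h\|^2 .
\end{align*}
Add these, and note that $a-b=x-\tilde x-h$.
\end{proof}

\begin{lemma}\label{lem:key}
For all $\vz,\tilde\vz\in\reals^{dn}$,
\[
\|T(\vz)-T(\tilde\vz)\|^2+c\,\|p(\vz)-p(\tilde\vz)\|^2\le\|\vz-\tilde\vz\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ denote the value of a quantity at $\vz$ minus its value at $\tilde\vz$; for instance, $\Delta\nabla f_i=\nabla f_i(x)-\nabla f_i(\tilde x)$. Monotonicity applied to \eqref{eq:opt}, and Lemma~\ref{lem:mid} with $h=\alpha\Delta p_i$, give
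\begin{align*}
S_r&:=\textstyle\sum_i\Delta\nu_i^T\Delta x\ \ge\ 0,\\
S_g&:=\textstyle\sum_i(\Delta p_i-\Delta\nu_i-\Delta\nabla f_i)^T\Delta y_i\ \ge\ 0,\\
S_f&:=\textstyle\sum_i(\Delta\nabla f_i)^T\Delta y_i\ \ge\ -\tfrac{L\alpha^2}{4}\|\Delta p\|^2 .
\end{align*}
The gradients cancel in the sum. Since $x-y_i=\alpha p_i$ and $y_i+\alpha\nu_i=T(\vz)_i$,
\begin{equation}\label{eq:sum}
S_r+S_g+S_f=\sum_i\Delta p_i^T(\Delta y_i+\alpha\Delta\nu_i)=\Delta p^T\Delta T .
\end{equation}
Thus $\Delta p^T\Delta T\ge-\frac{L\alpha^2}{4}\|\Delta p\|^2$, and
\[
\|\Delta\vz\|^2=\|\Delta T+\alpha\Delta p\|^2\ge\|\Delta T\|^2+\alpha^2(1-\alpha L/2)\|\Delta p\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Lemma~\ref{lem:key}, $T$ is nonexpansive, so the step length $\|\vz^{k+1}-\vz^k\|=\alpha\|p(\vz^k)\|$ is nonincreasing. For every $\vz^\star\in Z$ the same lemma gives
\begin{equation}\label{eq:fejer}
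\|\vz^{k+1}-\vz^\star\|^2+c\,\|p(\vz^k)\|^2\le\|\vz^k-\vz^\star\|^2 .
\end{equation}
Summing, with $\vz^\star$ nearest to $\vz^0$, we get
\[
c\,(k+1)\|p(\vz^k)\|^2\le c\sum_{j=0}^k\|p(\vz^j)\|^2\le R^2.
\]
By \eqref{eq:fejer} the sequence $\vz^k$ is bounded, so it has a cluster point, and this point lies in $Z$ because $p$ is continuous. Take it as $\vz^\star$. Then $\|\vz^k-\vz^\star\|$ is nonincreasing and tends to zero along a subsequence, so $\vz^k\to\vz^\star$. The remaining limits follow from the continuity of \eqref{eq:step} and Lemma~\ref{lem:fix}.
\end{proof}

\subsection{Stochastic analysis}

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
Let $\EE_k$ denote expectation given $i(0),\dots,i(k-1)$. Each $\vz^k$ takes finitely many values, so integrability is automatic. Block $i$ of $\vz^{k+1}$ equals $T(\vz^k)_i$ with probability $1/n$ and $z_i^k$ otherwise. By Lemma~\ref{lem:key}, for every $\vz^\star\in Z$,
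\begin{align}
\EE_k\|\vz^{k+1}-\vz^\star\|^2
&=(1-\tfrac1n)\|\vz^k-\vz^\star\|^2+\tfrac1n\|T(\vz^k)-\vz^\star\|^2\nonumber\\
&\le\|\vz^k-\vz^\star\|^2-\tfrac cn\|p(\vz^k)\|^2 .\label{eq:sfejer}
\end{align}
Taking expectations and summing gives $\EE\sum_k\|p(\vz^k)\|^2\le nR^2/c$. This proves the rate, and it shows that $p(\vz^k)\to0$ almost surely.

Let $\rho_k=\dist(\vz^k,Z)$, and let $\delta_k=\sup_{j,l\ge k}\|\vz^j-\vz^l\|$ be the diameter of the tail. We claim that
\begin{equation}\label{eq:tail}
\PP(\delta_k>2t)\le\EE\min\{1,\rho_k^2/t^2\}\qquad(k\ge0,\ t>0).
\end{equation}
Condition on $i(0),\dots,i(k-1)$, which fixes $\vz^k$, and choose $\vz^\star\in Z$ nearest to $\vz^k$. Freeze the iteration at the first time $j\ge k$ with $\|\vz^j-\vz^\star\|>t$. A frozen step leaves the squared distance to $\vz^\star$ unchanged, and by \eqref{eq:sfejer} an ordinary step does not increase it in conditional mean. So at each time $m\ge k$ its mean is at most $\rho_k^2$, and the probability of freezing by time $m$ is at most $\rho_k^2/t^2$. Letting $m\to\infty$ gives the same bound on the probability of ever freezing. A path that never freezes has $\delta_k\le2t$. Averaging over $i(0),\dots,i(k-1)$ proves \eqref{eq:tail}.

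First take $k=0$ and let $t\to\infty$ in \eqref{eq:tail}. This shows that $\vz^k$ is almost surely bounded. On a bounded path with $p(\vz^k)\to0$, all cluster points lie in $Z$, so $\rho_k\to0$.

Now fix $t$ and let $k\to\infty$. The right side of \eqref{eq:tail} tends to zero by bounded convergence. Since $\delta_k$ is nonincreasing, $\PP(\lim_k\delta_k>2t)=0$ for every $t>0$. Hence $\vz^k$ is almost surely Cauchy, and its limit lies in $Z$. The remaining limits follow from the continuity of \eqref{eq:step} and Lemma~\ref{lem:fix}.
\end{proof}

\subsection{Objective value analysis}\label{s:obj}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
Fix $\vz^\star\in Z$, with its vectors $x^\star$ and $\nu_i^\star$. By \eqref{eq:opt}, $s_i=-\nu_i^\star-\nabla f_i(x^\star)$ belongs to $\partial g_i(x^\star)$. Define
\[
G(x,\vy)=nE(x,\vy)+\sum_i s_i^T(x-y_i).
\]
This is what remains of $nr(x)+\sum_i(f_i(x)+g_i(y_i))$ after we subtract from $r$, $f_i$, and $g_i$ their tangents at $x^\star$ with slopes $\bar\nu^\star$, $\nabla f_i(x^\star)$, and $s_i$. So $G$ is convex and nonnegative.

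Let $x,\vy,p$ come from $\vz$, and use the notation of the proof of Lemma~\ref{lem:key} with $\tilde\vz=\vz^\star$. The subgradient inequalities at $x$ and $y_i$ give
\[
G(x,\vy)\le S_r+S_g+\sum_i(\Delta\nabla f_i)^T\Delta x .
\]
Apply Lemma~\ref{lem:mid} with $h=2\alpha p_i$, so that $\Delta x-h=2\Delta y_i-\Delta x$. It bounds the last sum by $2S_f+L\alpha^2\|p\|^2$. Since $S_r,S_g\ge0$ and $\alpha L<2$, equation \eqref{eq:sum} yields
\begin{equation}\label{eq:gap}
0\le G(x,\vy)\le2p^T(\vz-\alpha p-\vz^\star)+L\alpha^2\|p\|^2\le2p^T(\vz-\vz^\star).
\end{equation}
With \eqref{eq:fejer}, this gives $n|E^k|\le(2\|\vz^0-\vz^\star\|+\alpha\|\vs\|)\,\|p(\vz^k)\|$.

The right side of \eqref{eq:gap} is summable along the iterates, because
\[
2\alpha\,p(\vz^k)^T(\vz^k-\vz^\star)=\|\vz^k-\vz^\star\|^2-\|\vz^{k+1}-\vz^\star\|^2+\alpha^2\|p(\vz^k)\|^2 .
\]
By convexity, $G$ is therefore $\mathcal O(1/k)$ at the averaged point. Also,
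\[
x^{k+1/2}_{\rm erg}-(\vx^{k+1}_{\rm erg})_i=(z_i^1-z_i^{k+1})/k=\mathcal O(1/k),
\]
so $|E^k_{\rm erg}|=\mathcal O(1/k)$.

A real-valued convex function on $\reals^d$ is Lipschitz on bounded sets \cite[Theorem~10.4]{rock}. For such $g_i$ we have $F(x)-F^\star=E(x,\vy)+\mathcal O(\max_i\|x-y_i\|)$ along the iterates and their averages, which gives the last assertion.
\end{proof}

\subsection{Linear convergence analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Now \eqref{eq:opt} says that $\bar\nu\in\partial r(x)$ and
\begin{equation}\label{eq:nu}
\nu_i=p_i-\nabla f_i(x)-\nabla g_i(x-\alpha p_i).
\end{equation}
Therefore
\[
\frac1n\sum_i\big(p_i+\nabla g_i(x)-\nabla g_i(x-\alpha p_i)\big)\in\partial F(x).
\]
The norm of this subgradient is at most a constant times $\|p(\vz)\|$. By strong convexity, so is the distance from $x$ to the unique minimizer $x^\star$.

By \eqref{eq:nu}, $z_i=x+\alpha\nu_i$ is a Lipschitz function of $(x,p_i)$, and for any $\vz^\star\in Z$ its value at $(x^\star,0)$ is $z_i^\star$. Hence there is a constant $K$, which we may take larger than $\sqrt c$, such that
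\[
\|\vz-\vz^\star\|\le K\|p(\vz)\|\qquad\text{for all }\vz.
\]
In particular, $Z=\{\vz^\star\}$. Substituting into \eqref{eq:fejer} and \eqref{eq:sfejer} gives the two rates with $\theta=c/K^2$. The last assertion follows from Theorem~\ref{thm:obj}, since $c\|p(\vz^k)\|^2\le\|\vz^k-\vz^\star\|^2$ by \eqref{eq:fejer}.
\end{proof}

\section{Conclusion and future work}

The convergence of PPG follows from two monotonicity inequalities and one comparison of function values. The convergence of S-PPG needs one stopping estimate in addition.

For S-PPG, Theorem~\ref{thm:sto} bounds the best expected residual up to time $k$, as does Theorem~5 of \cite{ppg}. We have not treated the stochastic objective rates in Theorem~6 of \cite{ppg}. The argument given there for the last iterate uses $\EE\|p(\vz^k)\|^2=\mathcal O(1/k)$, which is stronger than a bound on the minimum and which our proof does not provide. A comparably short analysis of the last iterate of S-PPG would be a natural next step.

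\end{document}
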